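# Three-Layer Logistic Networks and the Quantization Error of the Input Distribution

Claude

*Autonomous unpublished manuscript*

## I Introduction

This paper asks how many hidden units a three-layer backpropagation network needs when its inputs follow an arbitrary probability distribution $\rho$ on $[0,1]^n$, and when one hidden layer, chosen with knowledge of $\rho$, must serve every target of Hölder smoothness $r$. For non-integer $r$, the answer is the number of prototype points needed to quantize $\rho$. This holds at every accuracy, up to factors in width and error that depend only on $n$ and $r$. Up to such factors, no family of functions of the same Vapnik–Chervonenkis (VC) dimension does better, whatever its architecture. For integer $r$, our error bound has an extra factor, the square root of the logarithm of the width. For $r\le1$ we also prove a slightly weaker upper bound whose constants do not depend on $n$. An Appendix proves a selection lemma used in the construction.

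Hecht-Nielsen [13] showed that three-layer logistic networks approximate every $L_2$ function on the cube in mean square. Related theorems were found by Cybenko [6] and by Hornik, Stinchcombe and White [15], and Hornik [14] treated arbitrary finite input measures. These results do not count hidden units. Mhaskar [24] obtained the error $O(N^{-r/n})$ with $N$ units. Maiorov and Meir [20] showed that for uniform inputs this order can be improved by at most a logarithmic factor. Recently Fu and Wang [9] attained it with explicit sigmoidal hidden layers that are independent of the target. For Lebesgue measure, their layers are optimal in order among all linear spaces.

Other distributions can be much easier. Deep ReLU networks attain rates governed by the dimension of a manifold [27], or of a more general set [25,26], that carries the inputs. They can also adapt to nonuniform data [19]. However, the dimension of the support does not determine the best error. It ignores how the mass is spread, and a distribution may have different dimensions at different resolutions. For general linear spaces and singular measures, asymptotic exponents have been studied by Birman and Solomjak [3] and by Kesseböhmer and Niemann [18]. The results below need no dimension, density or asymptotic rate. To our knowledge, they are the first to show that sigmoidal hidden layers are optimal for each individual input distribution.

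Several ingredients come from earlier work. Integral representations by ridge functions go back to Irie and Miyake [16] and were developed by Candès [4]. Makovoz [22] sparsified such integrals after removing a finite-dimensional part. Bach [1] related the number of features needed to the spectrum of a kernel. Our selection lemma is a dual form of a sampling theorem of Dolbeault, Krieg and Ullrich [7], made constructive in [5]. The new work in the upper bound is to build, for an arbitrary set of $N$ prototypes, a family of logistic features to which that lemma applies with no loss from the range of distances between the prototypes.

## II Network Architecture

This Section fixes the networks under study. As in [13], the hidden units use the logistic function $s(t)=1/(1+e^{-t})$ and the output units are linear.

> **Definition:** A *hidden layer of width* $H\ge1$ is a list of weights $w_i\in\mathbf R^n$ and biases $b_i\in\mathbf R$, $1\le i\le H$. Its *output space* $\mathcal V$ consists of the functions
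> $$x\mapsto\sum_{i=1}^H v_i\,s(w_i\cdot x+b_i),\qquad v_i\in\mathbf R.$$

A network with $m$ output units computes $m$ members of $\mathcal V$. Our hidden layers will not depend on the target. It therefore suffices to treat scalar targets, and the width will not depend on $m$.

We compare these networks with arbitrary families $\mathcal F$ of real Borel functions on $I=[0,1]^n$. The *VC dimension* of $\mathcal F$ is the largest number of points from which the sets $\{F>0\}$, $F\in\mathcal F$, cut out every subset. A linear space of dimension $D$ has VC dimension at most $D$. In particular, the VC dimension of an output space is at most its width.

## III Approximation Error and Quantization Error

Let $\rho$ be a Borel probability measure on $I$, and write $\|\cdot\|$ for the norm of $L_2(\rho)$. Thus $\|f-F\|^2$ is the mean squared error of $F$ on the target $f$.

Fix $r>0$ and put $k=\lceil r\rceil-1$. For a $k$ times differentiable function on $\mathbf R^n$, let

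$$\|f\|_{C^r}=\max_{|\alpha|\le k}\sup_x|\partial^\alpha f(x)|+\max_{|\alpha|=k}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{r-k}} .$$

The case $r=1$ is that of Lipschitz functions. The *worst-case error* of a family $\mathcal F$ is

$$E(\mathcal F)=\sup_{\|f\|_{C^r}\le1}\ \inf_{F\in\mathcal F}\|f-F\|.$$

We compare it with the *quantization error*

$$q_N=q_{N,r}=\min_{Z\subset I,\ 1\le|Z|\le N}\left(\int\operatorname{dist}(x,Z)^{2r}\,d\rho(x)\right)^{1/2}. \tag{1}$$

The minimum exists by compactness. For $r=1$, $q_N^2$ is the optimal $N$-means cost of $\rho$. See [11] for the general theory.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and $r$. They never depend on $\rho$. Constants multiplying an index are taken to be integers, and $B(x,t)$ is the closed ball of radius $t$ about $x$. We put

$$\Lambda_N=\begin{cases}1,& r\text{ not an integer},\\ \sqrt{\log 3N},& r\text{ an integer}.\end{cases}$$

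A grid shows that $q_N\le CN^{-r/n}$ for every $\rho$. In the next two examples the support has dimension $n$, yet $q_N$ can be far smaller.

*A thin box.* Let $\rho$ be uniform on $[0,1]^d\times[0,a]^{n-d}$, where $1\le d<n$ and $0<a\le1$. Uniformly in $a$,

$$q_N\asymp\max\{N^{-1/d},\,(a^{n-d}/N)^{1/n}\}^{r}. \tag{2}$$

A grid gives the upper bound. The lower bound holds because a ball of radius $t$ has mass at most $C\min(t^d,t^n/a^{n-d})$.

*Biased digits.* Choose one of the $2^n$ dyadic subcubes with probabilities $p_1,\dots,p_{2^n}>0$, and repeat independently inside the chosen cube. The limiting distribution has support $I$. By [12], with constants that may depend on the $p_i$,

$$q_N\asymp N^{-r/d_r},\qquad\text{where}\quad\sum_i(p_i4^{-r})^{d_r/(d_r+2r)}=1. \tag{3}$$

Here $d_r<n$ unless all the $p_i$ are equal.

## IV Function Approximation with a Fixed Hidden Layer

The proof in [13] gives each Fourier term its own group of hidden units. We instead begin with a continuum of units and select a few that serve all targets together. The selection uses the following lemma, which is proved in the Appendix (compare [7] and [5, Corollary 12]).

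**Lemma 1:** *Let $\theta\mapsto\varphi_\theta$ be a measurable map from a $\sigma$-finite measure space to a real separable Hilbert space, with $\int\|\varphi_\theta\|^2d\theta<\infty$. Let $D\ge1$ be an integer and let $\tau>0$. Suppose that a subspace $\mathcal P$ of dimension at most $D$ satisfies $\int\operatorname{dist}(\varphi_\theta,\mathcal P)^2d\theta\le\tau$. Then there are at most $8D$ vectors $\varphi_\theta$ whose span $\mathcal W$ satisfies*

$$\operatorname{dist}\left(\int a(\theta)\varphi_\theta\,d\theta,\ \mathcal W\right)^2\le\frac{\tau}{D}\int a(\theta)^2d\theta$$

*for every square-integrable $a$.*

We can now state the main result.

**Theorem 1:** *Let $r>0$. For every Borel probability measure $\rho$ on $[0,1]^n$ and every $N\ge1$, there is a hidden layer of width at most $CN$, depending only on $\rho$, $r$ and $N$, whose output space $\mathcal V_N$ satisfies*

$$E(\mathcal V_N)\le C\Lambda_N\,q_N. \tag{4}$$

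*Consequently, for every $f\in L_2(\rho)$,*

$$\operatorname{dist}(f,\mathcal V_N)\le\inf_{f_0}\big(\|f-f_0\|+C\Lambda_Nq_N\|f_0\|_{C^r}\big). \tag{5}$$

Smooth functions are dense in $L_2(\rho)$, so the right side of (5) tends to zero. Applied to each output coordinate, this recovers Theorem 1 of [13].

**Proof of Theorem 1:** Inequality (5) follows from (4) because $\mathcal V_N$ is a linear space. To prove (4), let $Z$ attain (1), and put

$$\delta(x)=\operatorname{dist}(x,Z),\qquad h_j=\sqrt n\,4^{-j},\qquad\gamma=r+n/2.$$

*Step 1: organizing the prototypes by scale.* Choose $Z_0\subset Z_1\subset\cdots\subset Z$ so that $Z_j$ is a maximal subset of $Z$ whose mutual distances exceed $h_j$. Then $Z_0$ is a single point, and every point of $Z$ lies within $h_j$ of $Z_j$.

Call $(j,z)$ a *node* if $z\in Z_j$ and either $j=0$ or another point of $Z_j$ lies within $16h_j$ of $z$. If $j$ is the first level with $z\in Z_j$, then $(j,z)$ is a node.

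There are at most $CN$ nodes. Indeed, levels $0$ and $1$ contribute at most $2N$. For a node with $j\ge2$, the two points in the definition are within $h_{j-2}$ of each other, so one of them lies in $Z_j\setminus Z_{j-2}$. Charge the node to that point. By separation, a point receives at most $C$ charges at each level. It lies in $Z_j\setminus Z_{j-2}$ for at most two values of $j$. This proves the count.

*Step 2: a smooth substitute for the target.* Let $\|f\|_{C^r}\le1$. We construct $g\in C_c^\infty(\mathbf R^n)$ such that

$$|f-g|\le C\delta^r\ \text{ on }I,\qquad\|g\|_{H^\gamma}^2:=\int(1+|\xi|)^{2\gamma}|\hat g(\xi)|^2d\xi\le CN. \tag{6}$$

The construction is of Whitney type; constructions of this type with linear size appear in [8].

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $|x|\le2$ and to $0$ for $|x|\ge3$. Order each $Z_j$, and for $z\in Z_j$ set

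$$\chi_{j,z}(x)=\chi\Big(\frac{x-z}{h_j}\Big)\prod_{y\in Z_j,\ y<z}\Big(1-\chi\Big(\frac{x-y}{h_j}\Big)\Big),\qquad X_j=\sum_{z\in Z_j}\chi_{j,z}.$$

Separation gives $|\partial^\alpha\chi_{j,z}|\le C_\alpha h_j^{-|\alpha|}$. Also $0\le X_j\le1$, with $X_j=1$ where $\delta\le h_j$. In particular $X_{j-1}=1$ on the support of $\chi_{j,z}$.

Let $P_z$ be the Taylor polynomial of $f$ of degree $k$ at $z$, so that $|f(x)-P_z(x)|\le C|x-z|^r$. Define

$$g_{0,z}=\chi_{0,z}P_z,\qquad g_{j,z}=\chi_{j,z}\sum_{y\in Z_{j-1}}\chi_{j-1,y}(P_z-P_y)\quad(j\ge1).$$

A nonzero term in the last expression requires $0<|y-z|\le15h_j$. Hence $g_{j,z}=0$ unless $(j,z)$ is a node. For such a term, $|P_z-P_y|\le Ch_j^r$ on $B(z,3h_j)$. All norms on polynomials of degree at most $k$ are equivalent, so for each node $\lambda=(j,z)$ we have

$$g_\lambda(x)=h_j^r\,U_\lambda\big((x-z)/h_j\big),\qquad\operatorname{supp}U_\lambda\subset B(0,3),\qquad|\partial^\alpha U_\lambda|\le C_\alpha. \tag{7}$$

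Put $G_j=\sum_zg_{j,z}$ and $g=\sum_jG_j$. These are finite sums.

Let $e_j=\sum_z\chi_{j,z}(P_z-f)$, so that $|e_j|\le Ch_j^r$. Then $G_0=X_0f+e_0$, and $G_j=e_j-X_je_{j-1}$ for $j\ge1$. Since $X_0=1$ on $I$, summation gives

$$g-f=\sum_{j\ge0}(1-X_{j+1})e_j\quad\text{on }I.$$

Only the terms with $h_{j+1}<\delta(x)$ are nonzero at $x$. This proves the first part of (6).

Let $M_j$ be the number of nodes at level $j$, and fix an integer $T>\gamma$. The supports at each level have bounded overlap. Thus (7) and Plancherel's theorem give

$$\int h_j^{-2\gamma}(1+h_j|\xi|)^{2T}|\hat G_j|^2d\xi\le CM_j.$$

Moreover, $\sum_jh_j^{2\gamma}(1+h_j|\xi|)^{-2T}\le C(1+|\xi|)^{-2\gamma}$. The Cauchy–Schwarz inequality in $j$ now yields $\|g\|_{H^\gamma}^2\le C\sum_jM_j\le CN$.

*Step 3: a continuum of hidden units.* Put $\psi(t)=s(t+1)-s(t-1)$. This is a Schwartz function, and its Fourier transform $\hat\psi(u)=2\pi\sin u/\sinh(\pi u)$ is positive on $[-1,1]$. For $\theta=(j,\omega,t)$ with $j\ge0$, $\omega\in S^{n-1}$ and $t\in\mathbf R$, define

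$$\phi_\theta(x)=h_j^r\,\psi(\omega\cdot x/h_j-t).$$

Each $\phi_\theta$ uses two logistic units. Let $d\theta$ be the product of counting measure, the uniform probability $d\omega$, and $dt$. Then $\int\phi_\theta(x)^2d\theta\le C$ for all $x$.

Take a smooth even function $\zeta$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\zeta_0=\zeta$, and $\zeta_j(u)=\zeta(u)-\zeta(4u)$ for $j\ge1$. Then $\sum_j\zeta_j(h_ju)=1$. For $j\ge1$, $\zeta_j$ is supported in $\frac18\le|u|\le1$. The functions

$$m_j(u)=|u|^{n-1}\zeta_j(u)/\hat\psi(u)$$

are even, uniformly Lipschitz and supported in $[-1,1]$. For real $v\in C_c^\infty(\mathbf R^n)$, define the real function $Av(\theta)$ through its Fourier transform in $t$:

$$\widehat{Av}(j,\omega,u)=c_nh_j^{-r-n}m_j(u)\,\hat v(u\omega/h_j).$$

The convolution theorem and a change of variable give

$$\int Av(\theta)\phi_\theta(x)\,dt=\frac{c_n}{2\pi}\int_{\mathbf R}|u|^{n-1}\zeta_j(h_ju)\hat v(u\omega)e^{\mathrm iu\omega\cdot x}du.$$

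Sum over $j$ and average over $\omega$. For the appropriate $c_n>0$, Fourier inversion in polar coordinates gives

$$v(x)=\int Av(\theta)\phi_\theta(x)\,d\theta\quad\text{for every }x. \tag{8}$$

Since $m_j(u)^2\le C|u|^{n-1}\zeta_j(u)^2$, Plancherel's theorem also gives

$$\int|Av|^2d\theta\le C\sum_jh_j^{-2\gamma}\int\zeta_j(h_j|\xi|)^2|\hat v(\xi)|^2d\xi\le C\|v\|_{H^\gamma}^2. \tag{9}$$

*Step 4: weighting the units.* We choose a weight $0<\beta(\theta)\le1$, independent of $f$, such that

$$\int|Ag/\beta|^2d\theta\le CN. \tag{10}$$

If $r$ is not an integer, take $\beta=1$ and use (6) and (9).

If $r$ is an integer, we must give less weight to units that are far from every node. For a node $\lambda=(i,y)$, define

$$\beta_\lambda(j,\omega,t)=\frac{4^{-|i-j|}}{1+(t-\omega\cdot y/h_j)^2},\qquad\text{and put}\quad\beta^2=\min\Big(1,\sum_\lambda\beta_\lambda\Big).$$

By (7), the Fourier transform of $t\mapsto Ag_\lambda(j,\omega,t+\omega\cdot y/h_j)$ is

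$$c_n4^{(j-i)(r+n)}\,m_j(u)\,\hat U_\lambda(4^{j-i}u\omega).$$

This function and its weak derivative in $u$ are bounded by $C4^{-|i-j|}$. For $j\le i$, the bound comes from the prefactor. For $j>i$, it comes from the rapid decay of $\hat U_\lambda$ and its gradient, since $|u|\ge\frac18$ on the support. Plancherel's theorem therefore gives

$$\int\frac{|Ag_\lambda|^2}{\beta_\lambda}\,d\theta\le C\sum_j4^{|i-j|}16^{-|i-j|}\le C.$$

Applying Cauchy–Schwarz to $Ag=\sum_\lambda Ag_\lambda$ at the points where $\beta<1$, we get

$$|Ag/\beta|^2\le|Ag|^2+\sum_\lambda|Ag_\lambda|^2/\beta_\lambda.$$

There are at most $CN$ nodes, so (10) follows.

For integer $r$ we also need the quantities

$$\nu_j(z)=\iint\beta(j,\omega,t)^2\,|\psi^{(r)}(\omega\cdot z/h_j-t)|^2\,dt\,d\omega.$$

The convolution of $(1+t^2)^{-1}$ with $|\psi^{(r)}|^2$ is at most $C(1+t^2)^{-1}$. Also $\int(1+(\omega\cdot x)^2)^{-1}d\omega\le C(1+|x|)^{-1}$. Hence

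$$\nu_j(z)\le C\min\Big(1,\ \sum_{\text{nodes }(i,y)}\frac{4^{-|i-j|}}{1+|z-y|/h_j}\Big). \tag{11}$$

*Step 5: the units lie close to a space of dimension $CN$.* We assign a node to each $x\in I$. If $\delta(x)>0$, choose $l$ with $h_{l+1}<\delta(x)\le h_l$. Let $z$ be the point of $Z_l$ nearest to $x$, with ties broken by the ordering. Then $|x-z|\le2h_l$. Assign to $x$ the node $(p,z)$ with the largest $p\le l$; such a node exists by Step 1. If $x\in Z$, assign any node $(p,x)$. This divides $I$ into at most $CN$ Borel cells.

Let $\mathcal P$ consist of the functions that are polynomials of degree at most $\lfloor r\rfloor$ on each cell. Then $\dim\mathcal P\le CN$. On the cell of $(p,z)$, define $Q_\theta$ to be the Taylor polynomial of $\phi_\theta$ at $z$, of degree $\lfloor r\rfloor$ if $j\le p$ and of degree $k$ if $j>p$. The two degrees agree unless $r$ is an integer. We claim that

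$$\int\beta(\theta)^2|\phi_\theta(x)-Q_\theta(x)|^2d\theta\le C\Lambda_N^2\,\delta(x)^{2r}\qquad(x\in I). \tag{12}$$

For $x\in Z$ the left side is zero. Otherwise put $\Delta=\omega\cdot(x-z)/h_j$, so that $|\Delta|\le2h_l/h_j$. The Taylor remainder of degree $d$ for a shift of $\psi$ by $\Delta$ has $L_2(dt)$ norm at most $C_d|\Delta|^{d+1}$, by its integral form. By the triangle inequality, this norm is also at most $C_d(1+|\Delta|)^d$.

Use the first estimate with $d=\lfloor r\rfloor$ for $j\le l$, and the second with $d=k$ for $j>l$. Since $k<r<\lfloor r\rfloor+1$,

$$\sum_{j\le l}h_j^{2r}(h_l/h_j)^{2\lfloor r\rfloor+2}+\sum_{j>l}h_j^{2r}(h_l/h_j)^{2k}\le Ch_l^{2r}.$$

As $h_l<4\delta(x)$, this proves (12) for non-integer $r$.

For integer $r$, the polynomial $Q_\theta$ omits the term of degree $r$ when $p<j\le l$. These omissions add at most $Ch_l^{2r}\sum_{p<j\le l}\nu_j(z)$. We may assume $p<l$.

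Since $(p+1,z)$ is not a node, all other points of $Z_{p+1}$ are farther than $16h_{p+1}$ from $z$. For $p+1<i\le l$, each point of $Z_i\setminus Z_{i-1}$ lies within $h_{i-1}$ of a point of $Z_{i-1}$. The latter point cannot be $z$, because $(i,z)$ is not a node. By induction,

$$\operatorname{dist}(z,Z_l\setminus\{z\})\ge16h_{p+1}-\sum_{i\ge p+1}h_i\ge h_p.$$

Thus every node $(i,y)$ has $i\le p$, or $i>l$, or $|z-y|\ge h_p$. In each case, its term in (11) is at most $4^{p-j}+4^{j-l}$ for $p<j\le l$. Consequently

$$\sum_{p<j\le l}\nu_j(z)\le C\sum_{p<j\le l}\min\big(1,\ N(4^{p-j}+4^{j-l})\big)\le C\log3N.$$

This proves (12) for integer $r$ as well.

*Step 6: selecting the layer.* Put $\varphi_\theta=\beta(\theta)\phi_\theta\in L_2(\rho)$. Integrating (12) against $\rho$ gives

$$\int\operatorname{dist}(\varphi_\theta,\mathcal P)^2d\theta\le\tau:=C\Lambda_N^2q_N^2.$$

Apply Lemma 1 with $D=\max(N,\dim\mathcal P)$. If $q_N=0$, its conclusion still holds: then $\dim L_2(\rho)\le N$, so at most $N$ of the $\varphi_\theta$ span all the others.

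The selected vectors use at most $16D\le CN$ logistic units, and their choice does not involve $f$. Let $\mathcal V_N$ be the output space of these units. By (8), $g=\int(Ag/\beta)\varphi_\theta\,d\theta$. Lemma 1, (6) and (10) now give

$$\operatorname{dist}(f,\mathcal V_N)\le\|f-g\|+\sqrt{\tau/D}\,\sqrt{CN}\le C\Lambda_Nq_N.\qquad\blacksquare$$

We record two by-products. First, for non-integer $r$, (8), (9) and density show that the same layer approximates every $v\in H^\gamma(\mathbf R^n)$ within $CN^{-1/2}q_N\|v\|_{H^\gamma}$. For uniform $\rho$ this is the Sobolev rate $N^{-\gamma/n}$ of [9,24].

Second, the factor $\Lambda_N$ can be exchanged for a higher moment. Let $r'>r$ be a non-integer and let $0<h\le\sqrt n$. Mollifying a target $f$ with $\|f\|_{C^r}\le1$, using a kernel with vanishing moments, gives $f_0$ with $|f-f_0|\le Ch^r$ and $\|f_0\|_{C^{r'}}\le C_{r'}h^{r-r'}$. Apply (5) with exponent $r'$ and optimize $h$. The resulting layer has width $O(N)$ and error $O(q_{N,r'}^{\,r/r'})$, with constants depending also on $r'$. This removes the logarithm in example (2).

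We next show that the quantization error is also a lower bound. The use of combinatorial dimension for such bounds follows Maiorov and Ratsaby [21], who treated Lebesgue measure.

**Theorem 2:** *Let $r>0$, and let $\rho$ be any Borel probability measure on $[0,1]^n$. Every family $\mathcal F$ of VC dimension at most $D$, where $D\ge1$, satisfies*

$$E(\mathcal F)\ge c\,q_{CD}.$$

**Proof of Theorem 2:** Let $M\ge1$ be an integer with $q_M>0$, and put $\eta=q_M^2/M$. Call $t^{2r}\rho(B(x,t))$ the *weight* of the ball $B(x,t)$. We first find finitely many balls, with radii at most $\sqrt n$ and with disjoint doubles, that form at least $\lfloor c_1M\rfloor$ groups of total weight at least $\eta$ each. Here $c_1>0$ depends only on $n$ and $r$.

For $x\in I$, let $R(x)$ be the least radius at which the ball about $x$ has weight at least $\eta$. This device adapts one of Mettu and Plaxton [23]. The least radius exists by right continuity, and $\eta^{1/(2r)}\le R(x)\le\sqrt n$.

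Sort the points of $I$ into dyadic classes according to $R(x)$. Go through the classes in increasing order, each time extending a disjoint family of balls $B(x,2R(x))$ maximally. Let $Z$ be the finite set of selected centers, and put $\delta=\operatorname{dist}(\cdot,Z)$. Every ball $B(x,2R(x))$ meets a selected ball $B(z,2R(z))$ with $R(z)\le2R(x)$. Hence $\delta(x)\le6R(x)$.

If $|Z|\ge M$, each ball $B(z,R(z))$ forms a group by itself.

If $|Z|<M$, then $\int\delta^{2r}d\rho\ge M\eta$. For each integer $i$, put $t_i=2^{-i}/16$ and take a maximal $t_i$-separated subset of

$$\{x\in I:\ 2^{-i-1}<\delta(x)\le2^{-i}\}.$$

The balls of radius $t_i$ about these points cover this set. Taken over all $i$, their total weight is therefore at least $16^{-2r}M\eta$. Each has weight less than $\eta$, because its center $x$ satisfies $t_i<\delta(x)/8<R(x)$.

Two doubled balls can meet only if their indices $i$ differ by at most one. By separation, each double meets at most $C$ others. The balls thus split into $C$ families with disjoint doubles, and one family has a finite subfamily of total weight at least $cM\eta$. Collecting its balls greedily into groups of weight between $\eta$ and $2\eta$ gives the required groups.

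Now take $M=CD$, with $C$ large enough to provide $K=40D$ groups. If $q_M=0$ there is nothing to prove. To each ball $B(y,t)$ attach the function $t^r\chi(2(x-y)/t)$, with $\chi$ as in Step 2. These functions have disjoint supports. Any combination of them with coefficients in $[-1,1]$ has $C^r$ norm at most $C$, since at most two of them contribute to each difference quotient.

Summing within groups and scaling down, we obtain nonnegative functions $f_1,\dots,f_K$ with disjoint supports and a common norm $\|f_i\|=a=c\sqrt\eta$. Every signed sum $f_\sigma=\sum_i\sigma_if_i$, $\sigma\in\{-1,1\}^K$, satisfies $\|f_\sigma\|_{C^r}\le1$.

Suppose that for each $\sigma$ some $F_\sigma\in\mathcal F$ satisfies $\|f_\sigma-F_\sigma\|^2\le Ka^2/16$. Draw $x_i$ from the probability measure $a^{-2}f_i^2\,d\rho$. Count zero as negative. Whenever the sign of $F_\sigma(x_i)$ differs from $\sigma_i$, we have $|f_\sigma(x_i)-F_\sigma(x_i)|\ge f_i(x_i)$. The expected number of such disagreements is therefore at most $K/16$.

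Averaging over $\sigma$, we find points $x_1,\dots,x_K$ at which at least half of the vectors $\sigma$ have at most $K/8$ disagreements. By Sauer's lemma, $\mathcal F$ has at most $(eK/D)^D$ sign patterns on these points. Each pattern is within Hamming distance $K/8$ of at most $(8e)^{K/8}$ vectors. Hence

$$2^{K-1}\le(40e)^{K/40}(8e)^{K/8}<e^{0.51K},$$

which is false for $K\ge40$. Therefore $E(\mathcal F)^2\ge Ka^2/16\ge c\,q_M^2$. $\blacksquare$

Taking $N=CD$ in Theorem 1 and applying Theorem 2 gives the following comparison.

**Corollary 1:** *For every $\rho$, $r>0$ and $D\ge1$, there is a hidden layer of width at most $CD$ whose output space $\mathcal V$ satisfies*

$$E(\mathcal V)\le C\Lambda_D\,E(\mathcal F)$$

*for every family $\mathcal F$ of VC dimension at most $D$. In particular, this holds for every linear space of dimension $D$.*

The two theorems can also be stated in terms of accuracy. Let $H(\epsilon)$ be the least width of a layer with $E(\mathcal V)\le\epsilon$, and let $N(\epsilon)$ be the least $N$ with $q_N\le\epsilon$. For non-integer $r$, every $\rho$ and every $\epsilon>0$,

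$$c\,N(C\epsilon)\le H(\epsilon)\le C\,N(c\epsilon). \tag{13}$$

Thus, for non-integer $r$, (2) and (3) are the exact orders of the best error of a fixed layer of width $N$.

Theorem 2 also limits what can be gained by adjusting the hidden layer to each target.

**Corollary 2:** *Let $\mathcal F$ consist of all networks with $H$ hidden units, arbitrary hidden weights and biases, and output weights satisfying $\sum_i|v_i|\le S$. For every $\rho$, $r>0$ and $L\ge2$,*

$$E(\mathcal F)\ge c\,q_{\lceil CH\log(HL)\rceil}-Se^{-L}.$$

**Proof of Corollary 2:** The function $s$ is bounded and analytic for $|\operatorname{Im}t|\le\pi/2$. By Bernstein's theorem on approximation of analytic functions, a polynomial of degree at most $CL^2$ approximates it within $e^{-L}$ on $[-L,L]$. Extend this polynomial by $0$ on the left and by $1$ on the right. Replacing $s$ with the resulting function changes each network by at most $Se^{-L}$. It remains to bound the VC dimension of the modified family, which has $W=(n+2)H$ parameters.

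We use Warren's bound in the form given in [10]: a list of $P\ge W$ polynomials of degree at most $d$ in $W$ variables has at most $(8edP/W)^W$ sign vectors in $\{-1,0,1\}^P$. Fix $K\ge W$ input points. Once the signs of the $2KH$ affine expressions $w_i\cdot x_j+b_i\pm L$ are fixed, the $K$ outputs are polynomials of degree at most $CL^2$ in the parameters. If the points are shattered, it follows that

$$2^K\le(16eKH/W)^W(CL^2K/W)^W.$$

Hence $K\le CW\log(HL)$, and Theorem 2 applies. $\blacksquare$

For instance, let $S\le\exp(H^a)$ for a fixed $a>0$, and take $L=2H^a$. For non-integer $r$, adjusting the hidden layer then saves at most a factor $O(\log H)$ in width, apart from a constant factor and an additive term $\exp(-H^a)$ in the error.

The constants so far depend on the number of inputs. For $r\le1$, a random projection in the manner of Johnson and Lindenstrauss [17] removes this dependence from the upper bound at a small cost.

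**Theorem 3:** *Let $0<r\le1$ and $\epsilon>0$. There is a constant $C_*$, depending only on $r$ and $\epsilon$, with the following property. For every $n$, every Borel probability measure $\rho$ on $[0,1]^n$ and every $N\ge1$, some hidden layer of width at most $C_*N$ satisfies*

$$\operatorname{dist}(f,\mathcal V)\le C_*N^\epsilon q_N$$

*for all $f$ such that $|f(x)-f(y)|\le|x-y|^r$ on $[0,1]^n$.*

**Proof of Theorem 3:** Let $Z$ attain (1), and let $z(x)$ be a nearest point of $Z$ to $x$. Put $d=\lceil4r/\epsilon\rceil$ and $t=(2N)^{-2/d}$. Let $\Gamma$ be a $d\times n$ matrix of independent standard Gaussian entries. For $v\ne0$, we have

$$\Pr(|\Gamma v|<t|v|)\le t^d,\qquad\mathbf E|\Gamma v|^{2r}\le d^r|v|^{2r}.$$

A union bound and Markov's inequality therefore give a matrix $\Gamma$ such that

$$|\Gamma(z-z')|\ge t|z-z'|\quad(z,z'\in Z),\qquad\int|\Gamma(x-z(x))|^{2r}d\rho\le2d^rq_N^2.$$

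Given $f$, define

$$\tilde f(y)=\min_{z\in Z}\big(f(z)+t^{-r}|y-\Gamma z|^r\big),\qquad y\in\mathbf R^d.$$

This function has Hölder constant at most $t^{-r}$, and $\tilde f(\Gamma z)=f(z)$ for $z\in Z$. Comparison at $z(x)$ gives $\|f-\tilde f\circ\Gamma\|\le C_*t^{-r}q_N$.

Translate and dilate $\Gamma I$ into $[0,1]^d$. This preserves the product of the Hölder constant and the quantization error. After subtracting a constant and truncating values that are not attained on the cube, the rescaled $\tilde f$ has $C^r$ norm at most $C_*$ times its Hölder constant.

Apply Theorem 1 in dimension $d$ to the image of $\rho$, and add one unit for the constant. Logistic units composed with an affine map are again logistic units. We obtain a layer of width at most $C_*N$, independent of $f$, with error at most $C_*t^{-r}\Lambda_Nq_N$. Finally, $t^{-r}\le(2N)^{\epsilon/2}$ and $\Lambda_N\le C_*N^{\epsilon/2}$. $\blacksquare$

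## V Conclusions

For targets of non-integer Hölder smoothness, the size of a fixed logistic hidden layer is determined by a clustering problem for the inputs, as (13) shows. This is true for every input distribution and at every accuracy. Measured by worst-case error at a given VC dimension, other bases and deeper architectures can improve on the three-layer network only by constant factors.

Some questions remain. We do not know whether the factor $\sqrt{\log3N}$ is necessary for integer $r$, or whether the factor $N^\epsilon$ can be removed from Theorem 3. Corollary 2 leaves a logarithmic gap in width for layers adjusted to the target, and it restricts their output weights. Our construction uses $\rho$ and gives no uniform bound on the weights. We make no claim that the backpropagation learning law finds these layers.

## Appendix

This Appendix proves Lemma 1 by a one-sided version of the barrier method of Batson, Spielman and Srivastava [2].

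**Proof of Lemma 1:** For a closed subspace $Y$ with orthogonal projection $P_Y$, consider the positive trace-class operator

$$S_Y=\int P_Y\varphi_\theta\otimes P_Y\varphi_\theta\,d\theta$$

on $Y$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. Call a pair $(Y,\ell)$, with $\ell\in\mathbf R$, *admissible* if $\ell\mu_i<1$ for all $i$ and

$$\Phi(Y,\ell):=\sum_i\frac{\mu_i}{1-\ell\mu_i}\le2\tau.$$

The whole space is admissible with $\ell=-D/\tau$. Indeed, each of the first $D$ terms is at most $\tau/D$. The remaining terms total at most $\sum_{i>D}\mu_i$, which is at most $\tau$ by the hypothesis on $\mathcal P$ and the variational principle for eigenvalues.

Let $(Y,\ell)$ be admissible, and write $S=S_Y$. If $S=0$, stop. Otherwise put $\eta=1/(4\tau)$ and $\ell'=\ell+\eta$. We find $\theta$ such that $(Y\cap\varphi_\theta^\perp,\ell')$ is admissible.

The numbers $x_i=\mu_i/(1-\ell\mu_i)$ are at most $2\tau$, so

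$$1-\ell'\mu_i=(1-\ell\mu_i)(1-\eta x_i)>0.$$

Since $S$ is compact, $M=(\mathrm{Id}-\ell'S)^{-1}$ is bounded and positive definite. Put

$$y_i=\frac{\mu_i}{1-\ell'\mu_i},\qquad\bar y=\frac{\sum_iy_i^2}{\sum_iy_i}.$$

Then $x_i=y_i/(1+\eta y_i)$. Jensen's inequality, with weights proportional to $y_i$, gives $\sum_ix_i\ge\sum_iy_i/(1+\eta\bar y)$. Hence

$$\sum_iy_i\le2\tau+\bar y/2.$$

With $b_\theta=P_Y\varphi_\theta$, we have

$$\int\langle SMb_\theta,Mb_\theta\rangle\,d\theta=\sum_iy_i^2,\qquad\int\langle Mb_\theta,b_\theta\rangle\,d\theta=\sum_iy_i.$$

Thus some $b=b_\theta\ne0$ satisfies $\langle SMb,Mb\rangle\ge\bar y\langle Mb,b\rangle$. Let $Y'=Y\cap b^\perp=Y\cap\varphi_\theta^\perp$. The compression of $\mathrm{Id}-\ell'S$ to $Y'$ is positive definite. Direct multiplication shows that its inverse, extended by zero on $b$, is

$$M-\frac{Mb\otimes Mb}{\langle Mb,b\rangle}.$$

Multiplying by $S$ and taking the trace gives

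$$\Phi(Y',\ell')=\sum_iy_i-\frac{\langle SMb,Mb\rangle}{\langle Mb,b\rangle}\le2\tau.$$

So $(Y',\ell')$ is admissible.

Unless the process stops earlier with $S_Y=0$, it reaches $\ell=D/\tau$ after $8D$ steps. In either case $\|S_Y\|\le\tau/D$, where $Y$ is the orthogonal complement of the span $\mathcal W$ of the selected vectors. For each unit vector $y\in Y$,

$$\Big\langle y,\int a\varphi_\theta\,d\theta\Big\rangle^2\le\langle S_Yy,y\rangle\int a^2d\theta\le\frac\tau D\int a^2d\theta.$$

Taking the supremum over $y$ proves the lemma. $\blacksquare$
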